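# An Exact Penalty Function for Linear Programs with Any Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campêlo, Dantas and Scheimberg proved that the duality gap is an exact penalty for a linear bilevel program whose follower is dual feasible and whose leader relaxation is solvable. We extend the exactness to optimistic linear programs with any number $k$ of levels, with coupling constraints at every level and no boundedness assumption. Repeating the bilevel penalty level by level can give a wrong value for $k=4$. We define instead a continuous piecewise linear penalty by nested maximizations over polyhedra. If the program has an optimal solution and a single parameter is large enough, the penalized problem has the same value and all its solutions are optimal. For integer data and fixed $k$ we give explicit weights of polynomial bit length. We also show that, for this penalty, the degree of the polynomial must grow linearly with $k$.

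**Key words:** Multilevel linear programming; Global optimization; Exact penalty function

## 1. Introduction

Multilevel linear programs model a chain of decision makers, each of whom anticipates the optimal reaction of those who act later. With $k$ levels, the decision version is $\Sigma^p_{k-1}$-complete [7, 11].

We consider the optimistic model, with $k\ge2$ and real data. Level $i$ controls a block $x^i\in R^{n_i}$, $n_i\ge1$, of the vector $z=(x^1,\dots,x^k)\in R^n$, and maximizes a linear function $F_i(z)$. Let $Z_i\subseteq R^n$ be the polyhedron defined by the constraints of levels $i,\dots,k$, so that $Z_1\subseteq\dots\subseteq Z_k$. Any constraint may involve any variable; in particular, coupling constraints are allowed. Let $Z_i(z)$ be the set of points of $Z_i$ that agree with $z$ in the first $i-1$ blocks. Starting from $S_{k+1}=R^n$, the optimal reactions are

$$S_i=\{z\in Z_i\cap S_{i+1}:\ F_i(z')\le F_i(z)\ \text{ for all } z'\in Z_i(z)\cap S_{i+1}\}. \tag{1}$$

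The leader's problem is

$$(P)\qquad F^*=\sup\{F_1(z):\ z\in Z_1\cap S_2\}, \tag{2}$$

and $S_1$ is its set of optimal solutions.

For the last level we write $x=(x^1,\dots,x^{k-1})$, $y=x^k$, $F_k(z)=cx+dy$ and $Z_k=\{(x,y):Ax+By\le p,\ y\ge0\}$. Its dual feasible set and its duality gap are

$$W=\{w\ge0:\ wB\ge d\},\qquad \pi(z,w)=w(p-Ax)-dy. \tag{3}$$

For $k=2$, Anandalingam and White [1, 15] proposed to subtract a multiple of $\pi$ from the leader's objective. Campêlo, Dantas and Scheimberg [2] proved that a finite multiple is exact when there are no coupling constraints and the following hypothesis holds:

[A] $W\neq\emptyset$ and $F_1$ attains its maximum on $Z_1$.

The bilevel case has since been studied in several directions. Infeasible and unbounded problems are treated in [3], and local exactness in [8, 16]. Penalties of polynomial size that remove coupling constraints appear in [5, 10]. Sugishita and Carvalho [10] point out that these need the penalized problem to be bounded. For three levels, White [14] used a penalty function within a solution procedure. We know of no exact penalty theorem for general linear programs with four or more levels.

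A new difficulty arises there. Without coupling constraints the feasible set is closed for three levels [12], but it need not be closed for four, and with more levels the lower problems may fail to attain their suprema. A continuous penalty therefore cannot vanish exactly on the feasible set. Moreover, a penalty that rejects some valid reactions of one level may lead the level above to accept a point that is not optimal.

We overcome this by passing a scale down the hierarchy: a competitor that claims an improvement $\varepsilon$ is itself tested only against improvements of size at most $\varepsilon$. The resulting penalty is exact for every $k$, under the sole hypothesis

[H] $W\ne\emptyset$ and $Z_1\ne\emptyset$.

This hypothesis can be checked by linear programming, and $(P)$ is infeasible when it fails.

Section 2 defines the penalty and states the main theorem. Section 3 collects estimates on coefficients, and Section 4 proves the exactness. Section 5 gives a lower bound on the weights. The examples of Section 6 show that two simpler penalties fail.

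## 2. A penalty function for k levels

The result to be extended reads as follows in our notation.

THEOREM 1 ([2], Theorem 7). *Let $k=2$ and $Z_1=\{(x,y)\in Z_2:x\ge0\}$, and assume* [A]. *For all sufficiently large $K$, an extreme optimal solution of*

$$\max\{F_1(z)-K\pi(z,w):\ z\in Z_1,\ w\in W\} \tag{4}$$

*gives an extreme optimal solution of $(P)$.*

From now on we assume [H]. Given nonnegative weights $K_1,\dots,K_{k-1}$ and a number $M$, we define functions $g_i$ on $Z_i\times R_+$. The first is the least duality gap, which does not depend on $\delta$:

$$g_k(z,\delta)=\min_{w\in W}\pi(z,w)=\max\{dy'-dy:\ (x,y')\in Z_k\}. \tag{5}$$

For $i=k-1,\dots,2$, let

$$h_i(z,\delta)=\max_{z',\varepsilon}\{\varepsilon-K_i\,g_{i+1}(z',\varepsilon):\ z'\in Z_i(z),\ \ 0\le\varepsilon\le\delta,\ \ \varepsilon\le F_i(z')-F_i(z)\}, \tag{6}$$

$$g_i(z,\delta)=\max\{g_{i+1}(z,\delta),\ h_i(z,\delta)\}. \tag{7}$$

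The pair $(z',\varepsilon)=(z,0)$ is always feasible in (6). The penalized problem is

$$(Q)\qquad \max_{z\in Z_1}\ \ \min\{F_1(z),M\}-K_1\,g_2(z,1). \tag{8}$$

No optimality constraint occurs in (5)–(8), since every optimization is over a polyhedron. The maximizations remain nested, as the complexity of $(P)$ leads one to expect.

We make all the weights depend on one parameter $K$:

$$N=n+2,\qquad e_i=(8N^2)^{2k-i}\ \ (1\le i\le k),\qquad K_i=K^{e_i}\ \ (i<k),\qquad M=K^{e_k}. \tag{9}$$

Let $P(K)$ be problem $(Q)$ with this choice, and let $V(K)$ be its value.

THEOREM 2. *Let $k\ge2$ and assume* [H]. *There is a finite $K^*$ such that, for every $K\ge K^*$, problem $P(K)$ has an optimal solution and the following statements hold.*

(a) *If $(P)$ has an optimal solution, then $V(K)=F^*$ and every optimal solution of $P(K)$ is optimal for $(P)$.*

(b) *If $F^*$ is finite, attained or not, then $|V(K)|<M$, and every optimal solution $z$ of $P(K)$ is feasible for $(P)$ with $F_1(z)=V(K)\ge F^*-1/K$.*

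(c) *If $(P)$ is unbounded, then $V(K)=M$.*

(d) *If $(P)$ is infeasible, then $V(K)<-M$.*

*If the data are integers of absolute value at most $\Lambda$, these conclusions hold for every integer $K\ge\max\{n+2,\Lambda\}$.*

Under [A] the truncation at $M$ is inactive for large $K$. If also $k=2$, then $P(K)$ is problem (4) with weight $K_1$, after maximization in $w$. Thus Theorem 2 contains the exactness asserted in Theorem 1. We make no claim about extreme points for $k\ge3$.

## 3. The size of the coefficients

By the *data* we mean the coefficients of the objectives and constraints of $(P)$, including the right-hand sides. Let $\Lambda$ bound their absolute values. For an integer $D\ge1$, consider the integer polynomials of total degree at most $D$ whose coefficients have absolute values summing to at most $N^{D-1}$. Let $\mathcal A_D$ be the set of their values at the data and $K$.

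The sets $\mathcal A_D$ are symmetric and increase with $D$. The numbers $0$, $1$ and the data belong to $\mathcal A_1$, and $K^D\in\mathcal A_D$. We shall use two further rules:

- a sum of at most $N$ products $\alpha\beta$, with $\alpha\in\mathcal A_D$ and $\beta\in\mathcal A_E$, belongs to $\mathcal A_{D+E}$;
- a determinant of order $s\le N$ with entries in $\mathcal A_D$ belongs to $\mathcal A_{sD}$, because $s!\le N^{s-1}$.

Call $K$ *admissible* if $K\ge\max\{N,\Lambda\}$ and every nonzero element of $\mathcal A_{e_1}$ has absolute value at least $1/K$. Every sufficiently large $K$ is admissible. Indeed, substituting the data leaves finitely many polynomials in $K$, and each is identically zero or bounded away from zero for large $K$. For integer data, every integer $K\ge\max\{N,\Lambda\}$ is admissible, since then $\mathcal A_{e_1}$ consists of integers.

It therefore suffices to prove Theorem 2 for admissible $K$. We fix such a $K$, and the weights (9), in this section and the next. The elements of $\mathcal A_D$ have absolute value at most $K^{2D-1}$, so

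$$K^{-2D}\le|\alpha/\beta|\le K^{2D}\qquad\text{for nonzero }\alpha,\beta\in\mathcal A_D,\quad D\le e_1. \tag{10}$$

A *$D$-set* is a finite union of solution sets of finite systems of strict or weak linear inequalities, with all coefficients and constants in $\mathcal A_D$. A *$D$-polyhedron* is given by one such system with weak inequalities only. Finite unions, finite intersections and complements of $D$-sets are $D$-sets. A point $z$ *has height $D$* if $\beta z\in\mathcal A_D^n$ for some positive $\beta\in\mathcal A_D$.

The next lemma is standard polyhedral theory [9]. Its counterpart for rational data is applied to multilevel programs in [11]. We include the proof to fix the constants.

LEMMA 1.

(i) *The projection of a $D$-set along at most $N-1$ coordinates is an $ND$-set.*

(ii) *A closed $D$-set is a finite union of $D$-polyhedra. In particular, its projections are closed.*

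(iii) *A nonempty $D$-set in $R^n$ contains a point of height $ND$.*

(iv) *If $2D\le e_1$, every nonzero coordinate of a vertex of a $D$-polyhedron in $R^2$ has absolute value at least $K^{-4D}$.*

*Proof.* (i) Consider one system, with rows $L_jv\ge\ell_j(u)$ or $L_jv>\ell_j(u)$, where the $\ell_j$ are affine and $v$ is to be eliminated. By Motzkin's transposition theorem, it is solvable in $v$ if and only if every $\lambda\ge0$ with $\lambda L=0$ satisfies $\sum_j\lambda_j\ell_j(u)\le0$, strictly when $\lambda$ is positive on a strict row. It is enough to impose this on the extreme rays of the cone of such $\lambda$.

An extreme ray is supported on $\rho+1$ rows of $L$ having rank $\rho\le N-1$. It can be scaled so that its nonzero entries are signed minors of order $\rho$. Each coefficient of $\sum_j\lambda_j\ell_j$ is then, up to sign, a determinant of order $\rho+1$ with entries in $\mathcal A_D$.

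(ii) The closure of the nonempty solution set of a system is obtained by making its inequalities weak.

(iii) If the system $Lz\ge l$, $L'z>l'$ is solvable, then the polyhedron

$$\{(\xi,\tau):\ L\xi-l\tau\ge0,\ \ L'\xi-l'\tau\ge\mathbf 1,\ \ \tau\ge1\}$$

is nonempty. A minimal face contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule, its coordinates are quotients of elements of $\mathcal A_{ND}$ with a common denominator. Take $z=\xi/\tau$.

(iv) The coordinates are quotients of elements of $\mathcal A_{2D}$, and (10) applies. ∎

LEMMA 2. *The maxima in* (6) *are attained. For $2\le i\le k$, the function $g_i$ is nonnegative, Lipschitz continuous on $Z_i\times R_+$ and nondecreasing in $\delta$. Its epigraph is a closed $Ne_i$-set.*

*Proof.* The function $g_k\ge0$ is the minimum of the affine functions $\pi(\cdot,w)$ over the finitely many vertices of $W$. By (5), its strict hypograph is the projection along $y'$ of a $1$-set. This settles the case $i=k$.

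Suppose that the claims hold for $i+1$. Introduce in (6) a variable $\gamma\ge g_{i+1}(z',\varepsilon)$. We then maximize the linear function $\varepsilon-K_i\gamma\le\delta$ over a nonempty finite union of polyhedra, so the maximum is attained.

The feasible set of (6) grows with $\delta$. It is a nonempty polyhedron whose right-hand side is affine in $(z,\delta)$. By Hoffman's error bound [6], it depends on $(z,\delta)$ in a Lipschitz manner for the Hausdorff distance. Hence $h_i$ and $g_i$ are Lipschitz continuous and nondecreasing in $\delta$. Also $g_i\ge g_{i+1}\ge0$.

Finally, $t<h_i(z,\delta)$ holds if and only if some feasible $(z',\varepsilon,\gamma)$ satisfies $t<\varepsilon-K_i\gamma$. These conditions define an $e_i$-set, because $Ne_{i+1}\le e_i$ and $K_i\in\mathcal A_{e_i}$. The first block of $z'$ is that of $z$, so at most $n+1$ coordinates have to be eliminated. Lemma 1(i) and (7) show that the epigraph of $g_i$ is an $Ne_i$-set. It is closed by continuity. ∎

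The choice (9) was used here only to bound the coefficients. Thus, for arbitrary nonnegative weights, the $g_i$ are well defined, continuous and piecewise linear.

LEMMA 3. *If $F^*$ is finite, then $|F^*|+1<M$. If $(P)$ is feasible, it has a feasible point $z^\circ$ of height $Ne_k$ such that:*

- *$z^\circ$ is optimal, if $F^*$ is attained;*
- *$F_1(z^\circ)\ge F^*-1/K$, if $F^*$ is finite;*
- *$F_1(z^\circ)\ge M$, if $F^*=+\infty$.*

*Proof.* By (1), we obtain $S_i$ from $Z_i\cap S_{i+1}$ by removing a projection along at most $n$ coordinates. By induction, $S_i$ is an $N^{k-i+1}$-set. Hence $S_1$ and

$$\{t:\ t\le F_1(z)\text{ for some }z\in Z_1\cap S_2\}$$

are $N^k$-sets. A finite $F^*$ is a boundary point of the latter, so $F^*=\alpha/\beta$ with $\alpha,\beta\in\mathcal A_{N^k}$ and $\beta>0$. Since $e_k\ge2N^k+2$, inequality (10) gives $|F^*|+1<M$.

According to the case, apply Lemma 1(iii) to one of the $e_k$-sets

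$$S_1,\qquad \{z\in Z_1\cap S_2:\ K\beta F_1(z)\ge K\alpha-\beta\},\qquad\{z\in Z_1\cap S_2:\ F_1(z)\ge M\}.\qquad ∎$$

## 4. Exactness

The following proposition is the central step. It shows that, with the weights held fixed, the closed sets $\{z:g_i(z,\delta)=0\}$ increase to $S_i$ as $\delta$ decreases to zero.

PROPOSITION 1. *Let $2\le i\le k$ and $z\in Z_i$.*

(i) *If $g_i(z,\delta)=0$ for some $\delta>0$, then $z\in S_i$.*

(ii) *If $z\in S_i$, then $g_i(z,\delta)=0$ for all sufficiently small $\delta>0$.*

(iii) *If $z\in S_i$ and $z$ has height $Ne_k$, then $g_i(z,1)=0$.*

*Proof.* For $i=k$, the three statements follow from (5). Let $i<k$ and suppose that they hold for $i+1$.

(i) We have $g_{i+1}(z,\delta)=0$, so $z\in S_{i+1}$. If $z\notin S_i$, there is $z'\in Z_i(z)\cap S_{i+1}$ with $F_i(z')>F_i(z)$. By (ii) for $i+1$, we can choose

$$0<\varepsilon\le\min\{\delta,\ F_i(z')-F_i(z)\}$$

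with $g_{i+1}(z',\varepsilon)=0$. Then $g_i(z,\delta)\ge h_i(z,\delta)\ge\varepsilon>0$, a contradiction.

For the other two statements, put $D=N^2e_{i+1}$, so that $K_i=K^{8D}$. Let $T$ be the set of $(z,\varepsilon,\gamma)\in Z_i\times R_+\times R$ for which some $z'\in Z_i(z)$ satisfies

$$F_i(z')-F_i(z)\ge\varepsilon,\qquad\gamma\ge g_{i+1}(z',\varepsilon).$$

By Lemmas 1 and 2, $T$ is a finite union of $D$-polyhedra.

Fix $z\in S_i$. The section of $T$ at $z$ is a finite union of polyhedra $\Pi\subseteq R^2_+$, defined by inequalities with normal vectors in $\mathcal A_D^2$. We claim that

$$\text{no }\Pi\text{ contains a point }(\varepsilon,0)\text{ with }\varepsilon>0. \tag{11}$$

Otherwise the corresponding $z'$ would belong to $S_{i+1}$, by (i) for $i+1$. Since $F_i(z')>F_i(z)$, this would contradict $z\in S_i$.

As $z\in S_{i+1}$, the induction hypothesis takes care of the term $g_{i+1}(z,\delta)$ in (7). It remains to show that $h_i(z,\delta)\le0$, that is,

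$$\varepsilon\le K_i\gamma\qquad\text{on each }\Pi\cap\{\varepsilon\le\delta\}. \tag{12}$$

(ii) If $0\notin\Pi$, then $\Pi$ misses $[0,\delta]^2$ for small $\delta$. Its points with $\varepsilon\le\delta$ then have $\gamma>\delta$, and (12) holds.

If $0\in\Pi$, then $\Pi$ lies in its cone of feasible directions at $0$. This cone is contained in $R^2_+$, so it is generated by its extreme rays. Each ray is orthogonal to a nonzero normal vector, and therefore has a generator $(\alpha,\beta)\in\mathcal A_D^2$. By (11), $\beta>0$. Hence (10) gives $\alpha\le K^{2D}\beta\le K_i\beta$, and $\varepsilon\le K_i\gamma$ holds on all of $\Pi$. Since there are finitely many $\Pi$, statement (ii) follows.

(iii) Now $z$ has height $Ne_k\le D$. Substituting $z$ and clearing its denominator shows that $\Pi\cap\{\varepsilon\le1\}$ is a $2D$-polyhedron. It contains no line, and $K_i\gamma-\varepsilon\ge-1$ on it. If it is nonempty, this function therefore attains its minimum at a vertex.

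At a vertex with $\varepsilon=0$ the value is nonnegative. At a vertex with $\varepsilon>0$ we have $\gamma>0$ by (11), so $\gamma\ge K^{-8D}$ by Lemma 1(iv). Then $K_i\gamma\ge1\ge\varepsilon$. This proves (12) for $\delta=1$. ∎

To finish, we separate the vertices with zero penalty from those with positive penalty, as is done for two levels in [2].

*Proof of Theorem 2.* Put $D=N^2e_2$, so that $K_1=K^{8D}$, and let

$$U=\{(t,\gamma):\ t\le\min\{F_1(z),M\}\text{ and }\gamma\ge g_2(z,1)\text{ for some }z\in Z_1\}.$$

Writing $\delta=1$ as a constraint, we see that $U$ is the projection along $(z,\delta)$ of a closed $Ne_2$-set. It is therefore a nonempty finite union of $D$-polyhedra contained in $\{t\le M,\ \gamma\ge0\}$.

The function $t-K_1\gamma$ attains its maximum on $U$. Hence $P(K)$ has an optimal solution, and this maximum is $V(K)$. For each optimal solution $z$, the pair $(\min\{F_1(z),M\},\,g_2(z,1))$ is a maximizer on $U$.

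The conditions $t-K_1\gamma=V(K)$, $t\le M$, $\gamma\ge0$ define a bounded set. Every maximizer is thus a convex combination of maximizing vertices of one of the polyhedra. By Lemma 1(iv), a vertex with $\gamma>0$ satisfies

$$t-K_1\gamma\le M-K^{4D}<-M, \tag{13}$$

where we used $D\ge N^2e_k$.

If $(P)$ is infeasible, Proposition 1(i) shows that no point of $U$ has $\gamma=0$. Then (13) gives (d).

Otherwise take $z^\circ$ from Lemma 3. By Proposition 1(iii), $g_2(z^\circ,1)=0$, and so

$$V(K)\ge\min\{F_1(z^\circ),M\}>-M. \tag{14}$$

By (13), all maximizing vertices have $\gamma=0$. Every optimal solution $z$ of $P(K)$ therefore satisfies $g_2(z,1)=0$ and $V(K)=\min\{F_1(z),M\}$. It is feasible for $(P)$ by Proposition 1(i), so $F_1(z)\le F^*$. Statements (a), (b) and (c) now follow from (14) and Lemma 3. ∎

COROLLARY 1. *Each optimal solution of $(P)$ solves $P(K)$ for all sufficiently large $K$.*

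*Proof.* Append the coordinates of the solution $z^*$ to the list of data. This does not change $P(K)$, all large $K$ are still admissible, and $z^*$ has height $1$. Proposition 1(iii) gives $g_2(z^*,1)=0$, so its penalized value is $F^*=V(K)$. ∎

The threshold in Corollary 1 depends on the solution. This cannot be avoided, because the solution set of $P(K)$ is closed, whereas $S_1$ need not be (Example 1).

## 5. The size of the weights

For integer data and fixed $k$, Theorem 2 gives weights with $O(n^{4k-2}\log(n+\Lambda))$ bits. We have not tried to optimize the exponent, but its linear growth in $k$ is necessary for $(Q)$.

THEOREM 3. *Let $J\ge1$ and $r\ge2$ be integers. There is a solvable problem $(P)$ with $k=2J+3$ levels, $n=3+J(3r+1)$ variables, $Z_1\subseteq[0,1]^n$ and integer data of absolute value at most $4$, which has the following property. For any nonnegative weights and any $M\ge1$, if an optimal solution of $(P)$ solves $(Q)$, then*

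$$\log_2K_1\ge r^J.$$

*Proof.* We use a device familiar from Fischer and Rabin [4]: a chain of relations is verified by letting an opponent select one link. The discrete selection is enforced through the function $\min\{\lambda,1-\lambda\}$, as in [13].

Level 1 controls $(\eta,s)$ and level 2 controls $q$. The other levels play a zero-sum game. Put $a_J=1$ and $b_J=\eta$. For $j=J,\dots,1$, in this order:

- a minimizing level chooses $u^j_1,\dots,u^j_{r-1}$ and, if $j<J$, a vector $\nu^{j+1}\in R^r$;
- a maximizing level then chooses $\lambda^j\in R^r$, $a_{j-1}$ and $b_{j-1}$.

The last level is minimizing and chooses $\nu^1\in R^r$. The payoff is

$$\Phi=2b_0-a_0-4\sum_{j,l}\nu^j_l .$$

Write $u^j_0=a_j$ and $u^j_r=b_j$. The polyhedron $Z_3=\dots=Z_k$ requires $\eta$ and all variables of the game to lie in $[0,1]$. It also imposes, for all $j$ and $1\le l\le r$,

$$\sum_{l'}\lambda^j_{l'}=1,\qquad \nu^j_l\le\min\{\lambda^j_l,\,1-\lambda^j_l\},$$

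$$a_{j-1}\ge u^j_{l-1}-(1-\lambda^j_l),\qquad b_{j-1}\le u^j_l+(1-\lambda^j_l).$$

Every feasible partial play can be completed, and optimal play gives $\nu^j_l=\min\{\lambda^j_l,1-\lambda^j_l\}$.

Let $\psi_j(a,b)$ be the value of the game from $(a_j,b_j)=(a,b)\in[0,1]^2$, leaving out the terms $\nu^{j'}$ with $j'>j$. We claim that all optima are attained and that

$$\psi_j(a,b)=\sigma_j(b-\theta_ja),\qquad\theta_j=2^{-r^j},\qquad 0<\sigma_j\le2. \tag{15}$$

This is clear for $j=0$. Assume it for $j-1$ and omit the superscript $j$.

The maximizer obtains $\psi_{j-1}(u_{l-1},u_l)$ by taking the $l$-th unit vector as $\lambda$ and $(a_{j-1},b_{j-1})=(u_{l-1},u_l)$. For a general $\lambda$ with largest entry $\lambda_l$, the constraints give

$$\psi_{j-1}(a_{j-1},b_{j-1})\le\psi_{j-1}(u_{l-1},u_l)+3(1-\lambda_l).$$

The other entries of $\lambda$ are at most $1/2$, so the terms in $\nu$ cost at least $4(1-\lambda_l)$. The maximizer's value is therefore $\max_l\psi_{j-1}(u_{l-1},u_l)$.

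With $\theta=\theta_{j-1}$, we have $\sum_{l=1}^r\theta^{r-l}(u_l-\theta u_{l-1})=b-\theta^ra$. Hence

$$\max_l\,(u_l-\theta u_{l-1})\ge\tau:=\frac{b-\theta^ra}{1+\theta+\dots+\theta^{r-1}} .$$

Equality holds for $u_l=\theta u_{l-1}+\tau$. This sequence runs monotonically from $a$ to $b$, so it is feasible. Thus $\psi_j(a,b)=\sigma_{j-1}\tau$, which proves (15). In particular, $S_3$ has points for every $\eta\in[0,1]$, and $\Phi=\sigma_J(\eta-\theta_J)$ on $S_3$.

Let level 2 maximize $q$ subject to $0\le q\le\min\{\eta,s\}$. Let level 1 maximize $s$ subject to $0\le s\le1$, $q=0$ and $\Phi=0$. Feasible points exist. All of them have $\eta=\theta_J>0$ and $\min\{\eta,s\}=q=0$, so they have $s=0$ and are optimal.

Suppose that such a point $z^*$ solves $(Q)$. Let $z\in Z_1$ be obtained from it by setting $s=1$. The function $g_3$ does not depend on $s$. Moreover $h_2(z,1)\le\theta_J$, since in (6) we have $\varepsilon\le q'\le\eta$. Therefore

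$$g_2(z,1)\le g_2(z^*,1)+\theta_J .$$

The penalized value of $z$ minus that of $z^*$ is thus at least $1-K_1\theta_J$. This difference cannot be positive, so $K_1\ge1/\theta_J$. ∎

For fixed odd $k\ge5$, the weight $K_1$ thus needs $\Omega(n^{(k-3)/2})$ bits in the worst case. With $r=2$, it is doubly exponential in $k$, although $n=O(k)$.

## 6. Examples

We give two examples with four levels. The first shows that Theorem 2 cannot be obtained by iterating the bilevel penalty. The second shows why $\varepsilon$ is passed to $g_{i+1}$ in (6).

EXAMPLE 1. Level 1 controls $x$, level 2 a variable fixed at zero, level 3 the pair $u=(u_1,u_2)$, and level 4 the pair $y=(y_1,y_2)$. All the $Z_i$ are equal, and are given by

$$x,u_j\in[0,1],\qquad0\le y_j\le\mu_j:=\min\{u_j,\ 1-u_j+jx\}\qquad(j=1,2).$$

The objectives are

$$F_1=u_1-u_2,\qquad F_2=u_1+u_2,\qquad F_3=-y_1-y_2,\qquad F_4=y_1+y_2 .$$

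Level 4 sets $y=\mu$, and level 3 makes $\mu=0$. This allows $u\in\{0,1\}^2$ if $x=0$, and only $u=0$ if $x>0$. Level 2 selects $u=(1,1)$ when $x=0$. Hence $F^*=0$, and $S_1=S_2$ is not closed.

Iterating the bilevel penalty means putting $G_4=F_4$ and

$$G_i(z)=F_i(z)-K_i\Big(\max_{z'\in Z_{i+1}(z)}G_{i+1}(z')-G_{i+1}(z)\Big),\qquad i=3,2,1,$$

and then maximizing $G_1$. Let $K_1,K_2,K_3\ge1$. The function

$$G_3=-\sum_j\mu_j-(K_3-1)\sum_j(\mu_j-y_j)$$

has maximum $0$ for every $x$. So the maximum of $G_2$ in $y$ is $\sum_j(u_j-K_2\mu_j)$. The $j$-th term is convex in $u_j$, with values $0$ at $u_j=0$ and $1-K_2\min\{1,jx\}$ at $u_j=1$.

At $x=3/(4K_2)$, the point $u=(1,0)$, $y=\mu$ therefore maximizes $G_2$, and it gives $G_1=1$. The iterated penalty has value $1$ for all these weights, whereas $F^*=0$.

EXAMPLE 2. Let $\mu(t)=\min\{t,1-t\}$. The four levels control $x$, $u$, $v$ and $y=(y_1,y_2)$, and maximize $x$, $u$, $v$ and $y_1+y_2$, respectively. The polyhedron $Z_4$ is given by

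$$x,u,v\in[0,1],\qquad v\le\min\{u,1-x\},\qquad0\le y_1\le\mu(u),\qquad0\le y_2\le\mu(v).$$

Level 3 adds $y_2=0$, level 2 adds $v=y_1=0$, and level 1 adds $u=0$.

The reaction of level 4 forces $u$ and $v$ to be binary. Level 3 chooses $v=1$ exactly when $u=1$ and $x=0$. Level 2 therefore chooses $u=1$ exactly when $x>0$, and the origin is the only feasible point of $(P)$.

Write $z(x,u)=(x,u,0,0,0)$. Then

$$g_3(z(x,u),\delta)=\max\Big\{\mu(u),\ \max_{0\le v\le\min\{u,1-x\}}\big(\min\{\delta,v\}-K_3\mu(v)\big)\Big\}.$$

Let $M\ge1$, and suppose first that $g_3(z',\varepsilon)$ is replaced by $g_3(z',1)$ in (6). The penalty at $z(x,0)$ becomes

$$\max_{0\le u\le1}\big(u-K_2\,g_3(z(x,u),1)\big).$$

The terms with $u\le1-x$ are the same as for $x=0$. The others are at most $1-K_2(1-x-K_3x)$, which is negative when $K_2>1$ and $x$ is small. A small increase of $x$ then improves $F_1$ without increasing the penalty. So the origin does not solve this variant for any weights with $K_2>1$.

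Now use (6) as stated, with $K_3\ge1$, $K_2\ge1+K_3$ and $K_1>1$. We have $g_3(z(x,1),x)=0$, so the competitor $z(x,1)$ with $\varepsilon=x$ gives $g_2(z(x,0),1)\ge x$. On the other hand, for $\varepsilon\le u$,

$$g_3(z(0,u),\varepsilon)\ge\max\{\mu(u),\ \varepsilon-K_3\mu(u)\}\ge\frac{\varepsilon}{1+K_3},$$

so $g_2(z(0,0),1)=0$. The origin is thus the unique solution of $(Q)$, already for weights far smaller than those in (9).

## 7. Conclusions

The exact penalty theorem of [2] extends to optimistic linear programs with any number of levels. Coupling constraints are allowed, and the solvability of the leader relaxation is replaced by the feasibility hypothesis [H]. For large $K$, the penalized problem yields an optimal solution when one exists, and a feasible solution within $1/K$ of any finite supremum. Its value also identifies the infeasible and unbounded cases. For integer data and fixed $k$ the weights have polynomial bit length, and for this penalty the degree must grow linearly with $k$. The result is a reformulation and does not by itself give an efficient algorithm, since evaluating the penalty is in general a global optimization problem when $k\ge3$.
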